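# A Short Convergence Proof for a Hybrid Conjugate Gradient Method Based on a Weighted Length of the Search Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babaie-Kafaki and Mahdavi-Amiri proved that a nonnegative hybrid of the Hestenes–Stiefel and Dai–Yuan conjugate gradient methods is globally convergent without convexity. Their theorem assumes a bounded level set, a Lipschitz gradient, Wolfe steps, sufficient descent, and a hybridization parameter bounded by a constant multiple of the length of the step. Its proof rests on a theorem of Gilbert and Nocedal. Under the same hypotheses, we give a short proof that invokes no earlier convergence result. The idea is that an exponentially weighted length of the search direction is at least halved at every iteration, up to an additive constant. The same inequality also proves the Gilbert–Nocedal theorem.

**Keywords:** unconstrained optimization, conjugate gradient method, Wolfe conditions, Lyapunov function, global convergence.

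**AMS Subject Classification:** 49M37; 65K05; 90C30.

## 1 Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard tool for large instances of the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. Starting from $x_0$, and with $g_k=\nabla f(x_k)$, such a method generates

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k, \tag{1.2}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.3}$$

for $k=0,1,\dots$. The scalar $\beta_k$ is the CG parameter. The steplength $\alpha_k>0$ is commonly required to satisfy the Wolfe conditions

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.5}$$

where $f_k=f(x_k)$ and $0<\delta<\sigma<1$. We write $\|\cdot\|$ for the Euclidean norm. The method stops if it reaches a stationary point, so we suppose that $g_k\neq0$ for all $k$. Global convergence then means that

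$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.6}$$

With $y_k=g_{k+1}-g_k$, the Hestenes–Stiefel (HS) and Dai–Yuan (DY) parameters are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

Building on the convex combinations of Andrei [1] and the nonnegativity restriction of Powell [8], Babaie-Kafaki and Mahdavi-Amiri [2] studied the hybrid parameters

$$\beta_k^{C}=(1-\theta_k)\beta_k^{HS}+\theta_k\beta_k^{DY},\qquad\theta_k\in[0,1], \tag{1.7}$$

$$\beta_k^{C+}=(1-\theta_k)\max\{\beta_k^{HS},0\}+\theta_k\beta_k^{DY},\qquad\theta_k\in[0,1]. \tag{1.8}$$

Their main result [2, Theorem 8] concerns a possibly nonconvex function with a bounded level set and a Lipschitz gradient. It states that (1.8) with Wolfe steps is globally convergent, provided that the directions satisfy the sufficient descent condition and $\theta_k=O(\|s_k\|)$.

The proof in [2] checks Property (∗) of Gilbert and Nocedal and then quotes their convergence theorem [5], which contains the difficulty. That theorem is proved by contradiction in three stages. First, Zoutendijk's condition [9] is used to show that the unit directions $u_k=d_k/\|d_k\|$ satisfy $\sum\|u_{k+1}-u_k\|^2<\infty$. Second, estimates of products of CG parameters produce arbitrarily long blocks of iterations in which most steps are large. Third, the nearly parallel steps of such a block are shown to carry the iterates out of the level set.

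The most direct variant known to us is that of Hager and Zhang [6, Section 3], given for their own method. It keeps the first stage, bounds the total length of the steps in a block, and applies the arithmetic–geometric mean inequality block by block to conclude that $\{d_k\}$ is bounded. Reduction to Property (∗) remains in use in recent work; see, for example, [7].

Here, we replace all three stages by one inequality between consecutive iterations. The underlying geometric fact, that a bounded sequence cannot keep taking long steps in one direction, is the one exploited in [5], and the aim of bounding $\{d_k\}$ is that of [6]. Our contribution is a function that turns this fact into a contraction, so that no blocks, products, counting arguments or infinite series are needed.

The paper is arranged as follows. In Section 2, we introduce this function and bound the search directions. In Section 3, we deduce the main theorem of [2] and the Gilbert–Nocedal theorem, and then treat the uniformly convex results of [2] by a separate argument of Dai and Yuan. Conclusions are given in Section 4.

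## 2 A Weighted Length of the Search Direction

For a constant $C>0$, define

$$\Phi(x,d)=\|d\|\exp\Big(-C\,\frac{x^Td}{\|d\|}\Big)\quad(d\ne0),\qquad\Phi(x,0)=0. \tag{2.1}$$

Correcting an energy by an inner product of position and velocity is a classical device in Lyapunov analysis, although we do not know of an earlier use of (2.1) for CG methods. When $x$ ranges over a bounded set, $\Phi(x,d)$ is comparable to $\|d\|$. Unlike $\|d\|$, it decreases when $x$ moves along $d$. Indeed, substitution in (2.1) gives

$$\Phi(x+\alpha d,\beta d)=\beta e^{-C\|\alpha d\|}\,\Phi(x,d),\qquad\alpha,\beta\ge0. \tag{2.2}$$

Thus a long step compensates for a large CG parameter. In the following lemma, the vectors $g_k$ need not be gradients and no line search is involved.

**Lemma 1.** *Let (1.2)–(1.3) hold with $\alpha_k>0$. Suppose that there are positive constants $R$, $\gamma$ and $C$ such that, for all $k\ge 0$, we have $\|x_k\|\le R$, $\|g_k\|\le\gamma$ and*

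$$0\le\beta_k\le\tfrac12e^{C\|s_k\|}. \tag{2.3}$$

*Then $\|d_k\|\le D:=2\gamma(1+CR)e^{2CR}$ for all $k\ge 0$.*

*Proof.* For $\|x\|\le R$, $d\ne0$ and $u=d/\|d\|$, the gradient

$$\nabla_d\Phi(x,d)=e^{-Cx^Tu}\big(u-C(I-uu^T)x\big)$$

has norm at most $M:=(1+CR)e^{CR}$. Since $\Phi(x,\cdot)$ is also continuous at the origin, it is Lipschitz continuous on $\mathbb R^n$ with constant $M$. Put $\Phi_k=\Phi(x_k,d_k)$. By (1.3), $\|d_{k+1}-\beta_kd_k\|\le\gamma$. Hence, using (2.2) and (2.3),

$$\Phi_{k+1}\le\Phi(x_{k+1},\beta_kd_k)+M\gamma=\beta_ke^{-C\|s_k\|}\Phi_k+M\gamma\le\tfrac12\Phi_k+M\gamma. \tag{2.4}$$

As $\Phi_0\le M\gamma$, induction gives $\Phi_k\le2M\gamma$. Therefore $\|d_k\|\le e^{CR}\Phi_k\le D$. $\square$

## 3 Convergence Analysis

We work under the assumptions of [2].

**Assumptions 1.**

1. The set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded.
2. The gradient $\nabla f$ is Lipschitz continuous, with constant $L>0$, on a neighborhood of $\mathcal L$.

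The set $\mathcal L$ is then compact. So $f$ is bounded below, and there are positive constants $R$ and $\gamma$ such that $\|x\|\le R$ and $\|\nabla f(x)\|\le\gamma$ on $\mathcal L$.

**Definition 1.** Let $t_k=-g_k^Td_k$. The *descent condition* holds if $t_k>0$ for all $k$. The *sufficient descent condition* holds if, for some constant $c>0$,

$$t_k\ge c\|g_k\|^2,\qquad\forall k\ge0. \tag{3.1}$$

The line search enters through the following standard estimates, which underlie Zoutendijk's condition [9].

**Lemma 2.** *Under Assumptions 1, the descent condition and the Wolfe conditions (1.4)–(1.5), all iterates lie in $\mathcal L$, and*

$$d_k^Ty_k\ge(1-\sigma)t_k,\qquad f_k-f_{k+1}\ge\frac{\delta(1-\sigma)}{L}\,\frac{t_k^2}{\|d_k\|^2}. \tag{3.2}$$

*Proof.* By (1.4), $f_k-f_{k+1}\ge\delta\alpha_kt_k>0$, so the iterates lie in $\mathcal L$. By (1.5) and Lipschitz continuity, $(1-\sigma)t_k\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$. Inserting this lower bound on $\alpha_k$ in the first inequality completes the proof. $\square$

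We can now prove the main theorem of [2].

**Theorem 1** ([2, Theorem 8]). *Let Assumptions 1 hold, and let the method (1.2)–(1.3) use the parameter $\beta_k^{C+}$ of (1.8). Suppose that the sufficient descent condition (3.1) and the Wolfe conditions (1.4)–(1.5) hold, and that for some constant $\varpi>0$,*

$$\theta_k\le\varpi\|s_k\|,\qquad\forall k\ge0. \tag{3.3}$$

*Then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Otherwise there is $\varepsilon>0$ such that $\|g_k\|\ge\varepsilon$, and hence $t_k\ge c\varepsilon^2$, for all $k$. From (1.8), (3.2) and (3.3),

$$0\le\beta_k^{C+}\le\frac{|g_{k+1}^Ty_k|+\theta_k\|g_{k+1}\|^2}{d_k^Ty_k}\le C\|s_k\|,\qquad C:=\frac{L\gamma+\varpi\gamma^2}{(1-\sigma)c\varepsilon^2}. \tag{3.4}$$

Since $z\le e^{z-1}\le\frac12e^z$ for all real $z$, Lemma 1 applies and gives $\|d_k\|\le D$. By (3.2), every iteration then decreases $f$ by at least $\delta(1-\sigma)c^2\varepsilon^4/(LD^2)$. This is impossible because $f$ is bounded below. $\square$

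Note that the estimate (3.4) is the one obtained in [2, (3.26)]; the simplification lies in what follows it. As in [2], conditions (3.1) and (3.3) are hypotheses, and the formula by which $\theta_k$ is computed plays no role. The rest of this section gives two complements, which are not needed for Theorem 1.

The first is that Lemma 1 proves the whole of the theorem quoted in [2]. Following [5], a method has *Property (∗)* if, whenever $\|g_k\|$ is bounded above and bounded away from zero, there are constants $b>1$ and $\lambda>0$ such that, for all $k$,

$$|\beta_k|\le b,\qquad\text{and}\qquad\|s_k\|\le\lambda\implies|\beta_k|\le\frac1{2b}.$$

**Theorem 2** (Gilbert and Nocedal [5]). *Let Assumptions 1 hold. Suppose that the method (1.2)–(1.3) has Property (∗), that $\beta_k\ge0$ and $x_k\in\mathcal L$ for all $k$, and that (3.1) and the Zoutendijk condition $\sum_kt_k^2/\|d_k\|^2<\infty$ hold. Then (1.6) holds.*

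*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$, and take $C=\lambda^{-1}\ln(2b)$. If $\|s_k\|\le\lambda$, then $\beta_k\le\frac12$. If $\|s_k\|>\lambda$, then $\beta_k\le b\le\frac12e^{C\|s_k\|}$. Thus (2.3) holds, and Lemma 1 gives $t_k^2/\|d_k\|^2\ge c^2\varepsilon^4/D^2$ for all $k$. This contradicts the Zoutendijk condition. $\square$

The second complement concerns the parameter (1.7), which may be negative and so falls outside Lemma 1. Theorems 4 and 5 of [2] establish its convergence for uniformly convex functions under the descent condition and the strong Wolfe conditions. The former also assumes $\|g_{k+1}\|^2=O(\|s_k\|)$. The latter assumes that $f$ is twice continuously differentiable and that $\theta_k\in(0,1)$ is given by a particular secant formula. Both are contained in the next theorem. We show that $\beta_k^C/\beta_k^{DY}$ eventually lies in a range covered by the argument of Dai and Yuan [3, 4], and we reproduce that argument for completeness.

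**Theorem 3.** *Let Assumptions 1 hold, and let $f$ be uniformly convex on $\mathcal L$, so that for some $\rho>0$,*

$$f(z)\ge f(x)+\nabla f(x)^T(z-x)+\tfrac\rho2\|z-x\|^2,\qquad\forall x,z\in\mathcal L. \tag{3.5}$$

*Let the method (1.2)–(1.3) use the parameter $\beta_k^C$ of (1.7), with any $\theta_k\in[0,1]$. If the descent condition and the Wolfe conditions (1.4)–(1.5) hold, then (1.6) holds.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. From (3.5) and (1.4),

$$\tfrac\rho2\|s_k\|^2\le\alpha_kt_k\le(f_k-f_{k+1})/\delta\to0,$$

and so $y_k\to0$. Write $\beta_k=r_k\beta_k^{DY}$, where

$$r_k=\theta_k+(1-\theta_k)\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2}.$$

Then $-(1-\sigma)/2\le r_k\le1$ for all large $k$, and we consider only such $k$. Taking the inner product of (1.3) with $-g_{k+1}$ and using $g_{k+1}^Td_k=d_k^Ty_k-t_k$, we get

$$t_{k+1}=(1-r_k)\|g_{k+1}\|^2+\beta_kt_k.$$

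If $r_k\ge0$, this gives $|\beta_k|t_k\le t_{k+1}$. If $r_k<0$, then (3.2) gives $|\beta_k|t_k\le\frac12\|g_{k+1}\|^2$, so $t_{k+1}\ge\frac12\|g_{k+1}\|^2$ and again $|\beta_k|t_k\le t_{k+1}$.

Next, taking squared norms in $d_{k+1}+g_{k+1}=\beta_kd_k$ yields

$$\|d_{k+1}\|^2=\beta_k^2\|d_k\|^2+2t_{k+1}-\|g_{k+1}\|^2\le\beta_k^2\|d_k\|^2+\frac{t_{k+1}^2}{\|g_{k+1}\|^2}.$$

Dividing by $t_{k+1}^2$, we obtain

$$\frac{\|d_{k+1}\|^2}{t_{k+1}^2}\le\frac{\|d_k\|^2}{t_k^2}+\frac1{\varepsilon^2}.$$

Hence $\|d_k\|^2/t_k^2=O(k)$, and $\sum_kt_k^2/\|d_k\|^2$ diverges. By (3.2), $f_k\to-\infty$, a contradiction. $\square$

## 4 Conclusions

We proved the main convergence theorem of Babaie-Kafaki and Mahdavi-Amiri under its original hypotheses, using only the contraction inequality (2.4) and the elementary line search estimates (3.2). Inequality (2.4) replaces the block arguments of [5, 6] and also yields the Gilbert–Nocedal theorem. Since Lemma 1 uses only the recurrences (1.2)–(1.3), bounded iterates and gradients, and the bound (2.3), it applies equally to other CG methods whose parameters satisfy that bound.

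## References

[1] N. Andrei. Another hybrid conjugate gradient algorithm for unconstrained optimization. *Numer. Algorithms*, **47**(2):143–156, 2008.

[2] S. Babaie-Kafaki and N. Mahdavi-Amiri. Two modified hybrid conjugate gradient methods based on a hybrid secant equation. *Math. Model. Anal.*, **18**(1):32–52, 2013.

[3] Y.H. Dai and Y. Yuan. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.*, **10**(1):177–182, 1999.

[4] Y.H. Dai and Y. Yuan. An efficient hybrid conjugate gradient method for unconstrained optimization. *Ann. Oper. Res.*, **103**:33–47, 2001.

[5] J.C. Gilbert and J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.*, **2**(1):21–42, 1992.

[6] W.W. Hager and H. Zhang. A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optim.*, **16**(1):170–192, 2005.

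[7] S. Kumar and P. Dagar. Wolfe-type non-linear conjugate gradient methods for robust multiobjective optimization. arXiv:2612.08675, 2026.

[8] M.J.D. Powell. Nonconvex minimization calculations and the conjugate gradient method. In D.F. Griffiths (Ed.), *Numerical Analysis (Dundee, 1983)*, volume 1066 of *Lecture Notes in Math.*, pp. 122–141, Berlin, 1984. Springer.

[9] G. Zoutendijk. Nonlinear programming, computational methods. In J. Abadie (Ed.), *Integer and Nonlinear Programming*, pp. 37–86, Amsterdam, 1970. North-Holland.
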